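# A short proof of the envelope bound for spherically symmetric log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ have a spherically symmetric log-concave density on $\mathbb{R}^p$, with $\mathbb{E}\|X\|^2=p$. The density of $\|X\|$ is known to lie below a three-part envelope centred at $\sqrt p$, with constants independent of $p$. We give a short proof, with explicit constants, for every $p\ge1$. It uses the maximum of the density as its scale parameter and needs no variance inequality or earlier envelope theorem.

## 1 Introduction

### 1.1 Notation

Fix an integer $p\ge 1$. Let $\mathcal H$ be the class of functions $h(r)=r^{p-1}g(r)$ on $[0,\infty)$ such that $g:[0,\infty)\to[0,\infty)$ is non-increasing and log-concave, and

$$\int_0^\infty h(r)\,dr=1,\qquad \int_0^\infty r^2h(r)\,dr=p .$$

These are the densities of $\|X\|$ for $X$ as in the abstract, with the surface area of the unit sphere absorbed into $g$. Every $h\in\mathcal H$ is log-concave, being a product of log-concave functions. We write $Z$ for a random variable with density $h$, and note that $\mathbb EZ\le\sqrt p$ by the Cauchy–Schwarz inequality.

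### 1.2 Earlier work

The class $\mathcal H$ arises in density estimation under symmetry and shape constraints; see Xu and Samworth [2021]. Our subject is Theorem 12 of the manuscript [MS]. It bounds every $h\in\mathcal H$, up to universal constants, by $\sqrt p$ very near $\sqrt p$, by $1/|x-\sqrt p|$ at intermediate distances, and by an exponentially decaying function further out.

The only proof we know is the one in [MS], which is organised around the standard deviation $\sigma$ of $Z$. It has three ingredients:

1. the envelope of Kim and Samworth [2016, Theorem 2] for log-concave densities with given mean and variance;
2. the bound $\sigma\le1$, obtained from Bobkov [2003, Lemma 1];
3. a lower bound on $\sigma$ of order $p^{-1/2}$, obtained from preliminary estimates on $\mathcal H$ and a theorem of Lovász and Vempala [2007].

The first ingredient has since been sharpened: Feng et al. [2021, Proposition S3] determine the exact univariate envelope, and Pinelis [2026] gives related explicit bounds. Substituting these results still leaves both bounds on $\sigma$ to be proved.

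We work instead with $M:=\max h$, and show directly that

$$h(x)\le e^5Me^{-M|x-\sqrt p|}\qquad\text{and}\qquad \tfrac14\le M\le5\sqrt p .$$

This change of parameter removes all three ingredients. Exponential decay at rate $M$ follows by integrating along one chord of $\log h$. The upper bound on $M$ follows from the monotonicity of $g$. The lower bound, which takes the place of Bobkov's lemma, follows by integrating the midpoint inequality for $g$.

Several of the ideas are borrowed. Inequality (2) below is due to Devroye [1984]; see also Dümbgen and Rufibach [2009, Lemma A.1]. Inequality (1) appears in [MS, Lemma 7], and our final maximisation over $M$ mirrors the one over $\sigma$ in [MS]. It is well known that $M$ and $1/\sigma$ are comparable [Bobkov and Chistyakov, 2015], and Klartag [2007, Section 4] studies $r^{p-1}g(r)$ around its mode by Laplace's method. The substitution in Lemma 2 is the classical one relating the beta and gamma integrals. Everything that the proof uses is derived below.

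## 2 Envelope bounds

Fix $h\in\mathcal H$. As $g$ is non-increasing, for every $x\ge0$,

$$x\,h(x)=p\,g(x)\int_0^x r^{p-1}\,dr\le p\int_0^x h(r)\,dr\le p. \tag{1}$$

The function $g$ is continuous except possibly at the right endpoint of its support. Replacing its value there by its left limit keeps $h$ in $\mathcal H$ and can only increase $h$. We may therefore assume that $h$ is upper semi-continuous. Since $h$ vanishes at infinity by (1), it attains its maximum $M$ at some point $m\ge0$.

Our first lemma shows that $h$ decays at rate $M$ away from $\sqrt p$.

**Lemma 1.** *We have $M|m-\sqrt p|\le4$, and $h(x)\le e^5Me^{-M|x-\sqrt p|}$ for all $x\ge0$.*

*Proof.* Suppose that $h(x)>0$, and write $h(x)=Me^{-a}$ with $a\ge0$. Log-concavity gives $h\big(m+s(x-m)\big)\ge Me^{-as}$ for $s\in[0,1]$. Integrating $h$ between $m$ and $x$, we find

$$1\ge M|x-m|\int_0^1e^{-as}\,ds\ge\frac{M|x-m|}{1+a},$$

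where the second inequality is a rearrangement of $e^a\ge1+a$. Thus $a\ge M|x-m|-1$, and so

$$h(x)\le Me^{1-M|x-m|}\qquad\text{for all }x\ge0. \tag{2}$$

Using $\mathbb EZ\le\sqrt p$ and then (2),

$$(m-\sqrt p)^2\le m^2-2m\,\mathbb EZ+p=\mathbb E(Z-m)^2\le eM\int_{-\infty}^\infty y^2e^{-M|y|}\,dy=\frac{4e}{M^2}.$$

As $4e<16$, this proves the first claim. It follows that $M|x-m|\ge M|x-\sqrt p|-4$, and inserting this into (2) proves the second. $\square$

It remains to find the range of $M$.

**Lemma 2.** *We have $\frac14\le M\le5\sqrt p$.*

**Remark:** Both bounds have the right order in $p$. If $X$ is standard Gaussian, then $M\to\pi^{-1/2}$ as $p\to\infty$. If $X$ is uniform on the centred ball of radius $\sqrt{p+2}$, then $M=p/\sqrt{p+2}$.

*Proof.* By Lemma 1 and (1),

$$M\sqrt p\le Mm+4\le p+4\le5p,$$

which is the upper bound.

For the lower bound, let $u>0$ and $|t|<1$. Log-concavity gives $g(u+ut)\,g(u-ut)\le g(u)^2$, and hence

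$$h(u+ut)\,h(u-ut)\le(1-t^2)^{p-1}h(u)^2 .$$

The map $(u,t)\mapsto(u+ut,\,u-ut)$ is a bijection from $(0,\infty)\times(-1,1)$ onto $(0,\infty)^2$, and its Jacobian has absolute value $2u$. Setting $I:=\int_0^1(1-t^2)^{p-1}\,dt$, we obtain

$$1=\int_0^\infty\!\!\int_{-1}^1 2u\,h(u+ut)\,h(u-ut)\,dt\,du\le4I\int_0^\infty u\,h(u)^2\,du\le4IM\,\mathbb EZ\le4IM\sqrt p .$$

Finally,

$$I^2=2\int_0^1(1-t^2)^{p-1}\int_0^t(1-s^2)^{p-1}\,ds\,dt\le\int_0^12t(1-t^2)^{p-1}\,dt=\frac1p ,$$

so $1\le 4M$. $\square$

The envelope bound now follows by maximising over $M$.

**Theorem 3.** *For every $p\ge1$ and $x\ge0$,*

$$\sup_{h\in\mathcal H}h(x)\le
\begin{cases}
5e^5\sqrt p & \text{if } |x-\sqrt p|\le\dfrac1{5\sqrt p},\\[2mm]
\dfrac{e^4}{|x-\sqrt p|} & \text{if } \dfrac1{5\sqrt p}\le|x-\sqrt p|\le4,\\[3mm]
\dfrac{e^5}{4}\,e^{-|x-\sqrt p|/4} & \text{if } |x-\sqrt p|\ge4 .
\end{cases}$$

**Remark:** This is exactly the bound of [MS, Theorem 12], with the universal constants left unspecified there taken to be $A'=e^5/4$, $B=1/4$ and $c_0=1/20$. We do not claim that these values are optimal.

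*Proof.* Let $h\in\mathcal H$ and $d:=|x-\sqrt p|$. By Lemmas 1 and 2, we have $h(x)\le e^5Me^{-Md}$ with $\frac14\le M\le5\sqrt p$. The first bound follows from $e^{-Md}\le1$.

For $d>0$, the function $y\mapsto ye^{-yd}$ increases on $[0,1/d]$ and decreases afterwards. Its maximum is $1/(ed)$, which gives the second bound. If $d\ge4$, then $1/d\le\frac14\le M$, so $Me^{-Md}\le\frac14e^{-d/4}$, which gives the third. $\square$

**Remark:** The break points can be moved to $c_1/\sqrt p$ and $c_2$ for any $c_1,c_2>0$, at the cost of a factor depending only on $c_2$. Indeed, the proof gives the first bound for all $d\ge0$ and the second for all $d>0$, and $e^4/d\le(e^5/c_2)\,e^{-d/4}$ whenever $c_2\le d\le4$.

## References

[MS] Untitled, unsigned working manuscript on elliptical log-concave densities. Section 5, "Envelope bounds".

S. G. Bobkov. Spectral gap and concentration for some spherically symmetric probability measures. In *Geometric Aspects of Functional Analysis*, pages 37–43. Springer, 2003.

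S. G. Bobkov and G. P. Chistyakov. On concentration functions of random variables. *Journal of Theoretical Probability*, 28:976–988, 2015.

L. Devroye. A simple algorithm for generating random variates with a log-concave density. *Computing*, 33:247–257, 1984.

L. Dümbgen and K. Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli*, 15(1):40–68, 2009.

O. Y. Feng, A. Guntuboyina, A. K. H. Kim and R. J. Samworth. Adaptation in multivariate log-concave density estimation. *The Annals of Statistics*, 49(1):129–153, 2021. Supplement in arXiv:1812.11634.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *The Annals of Statistics*, 44(6):2756–2779, 2016.

B. Klartag. A central limit theorem for convex sets. *Inventiones Mathematicae*, 168:91–131, 2007.

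L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

I. Pinelis. Exact bounds on the distribution function of isotropic log-concave distributions. arXiv:2610.10289, 2026.

M. Xu and R. J. Samworth. High-dimensional nonparametric density estimation via symmetry and shape constraints. *The Annals of Statistics*, 49(2):650–672, 2021.
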